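# When Does Adaptivity Help a Distributionally-Constrained Adversary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributionally-constrained adversary draws each instance from a distribution of its choice in a class $\mathcal U$. For some function classes, choosing these distributions adaptively defeats every learner although choosing them in advance does not. We ask which feature of a function class is responsible, and show that there is only one: the root-to-leaf paths of a binary tree. If $\mathcal F$ contains such trees only up to depth $\tau$, then for every subclass and every $\mathcal U$, the adaptive minimax regret is at most $O(4^\tau\log^{3/2}T)$ times one plus the oblivious minimax regret. Otherwise, at every horizon, some subclass and some $\mathcal U$ have oblivious regret arbitrarily close to $0$ and adaptive regret $T/2$. We also show that a single pair, formed by a subclass and a distribution class, can be obliviously but not adaptively learnable if and only if $\mathcal F$ contains non-interacting trees of all depths. Neither result assumes finite VC dimension.

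## 1 Introduction

Distributional constraints place online learning on a scale between i.i.d. and worst-case data [RST11]. The learner competes with a class $\mathcal F$ of binary classifiers, and each instance $x_t$ is drawn from a distribution $\mu_t$ that an adversary selects in a fixed class $\mathcal U$. An *oblivious* adversary commits to its choices in advance. An *adaptive* one reacts to the past.

In the familiar cases the distinction matters little. Without constraints, both adversaries are governed by the Littlestone dimension [Lit88, BPS09]. Under smoothness constraints, both allow nearly i.i.d. rates on VC classes [BDGR22, HRS24]. For general $\mathcal U$, Blanchard and Kpotufe [BK25] found two different criteria for learnability. The criteria agree for thresholds and for linear classifiers, yet can disagree at VC dimension one. So the VC dimension does not explain the value of adaptivity. Neither does the Littlestone dimension, which is infinite for thresholds.

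This work asks: *what must a function class contain for adaptivity to help, and by how much does it then help?*

We ask this for a class together with its subclasses. Enlarging a class can erase a gap simply by making the oblivious problem hard as well. For example, the class of all functions on $\mathbb N$ is learnable exactly when $\mathcal U$ is tight, against either adversary, although it contains every class on $\mathbb N$. An answer in terms of forbidden patterns must therefore quantify over subclasses.

### 1.1 Formal Results Outline

**A dichotomy for the regret.** The *path dimension* $\tau(\mathcal F)$ is the largest depth of a binary tree whose root-to-leaf paths occur in $\mathcal F$, up to relabeling. The *price of adaptivity* is the largest ratio of adaptive regret to one plus oblivious regret, over all subclasses and all $\mathcal U$. This price is $O(4^\tau\log^{3/2}T)$ if $\tau<\infty$, and exactly $T/2$ otherwise (Theorem 2). The same dichotomy holds in the realizable setting. An exponential dependence on $\tau$ is necessary (Proposition 5).

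**Comparing the two criteria.** The main step bounds the adaptive complexity measure of [BK25] linearly in their oblivious one whenever $\tau<\infty$ (Theorem 3). A chaining argument turns this into a comparison of regrets (Proposition 4).

**Separating learnability.** The pair that attains the price may depend on $T$. A single pair separates oblivious from adaptive learnability if and only if $\mathcal F$ contains a *forest* (Theorem 6).

### 1.2 Related Works

**Constrained adversaries.** The model is due to [RST11], and the closest work is [BK25]. Its equivalences for thresholds and linear classifiers concern learnability rather than rates, and its separation at VC dimension one relies on the tree representation of [Ben15]. Our results say that every large gap contains an example of that kind. Blanchard, Shetty and Rakhlin [BSR26] show that $\mathcal U$ makes all VC classes learnable exactly when it is generalized smooth. We instead leave $\mathcal U$ arbitrary and look for the condition on $\mathcal F$.

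**Tree-shaped dimensions.** Star trees [HKMV24] and the Star-Littlestone dimension [WHGS22] constrain a function only at points attached to its own branch. Our trees constrain it on all other branches too, which is what keeps the oblivious problem easy.

**Techniques.** We use experts indexed by update times [BPS09], sequential chaining and ghost samples [RST11, RST15], backward induction for the minimax value [CFH+97], a weighted-majority potential [LW94], and the passage from ladders to trees [Hod97]. The "large" classes in the proof of Theorem 3 are inspired by the irreducible classes of [GGKM21].

## 2 Formal Setup and Preliminaries

### 2.1 The Online Problem

We follow [BK25]. Function classes and distribution classes are nonempty. At each time $t\in[T]$, the adversary picks $\mu_t\in\mathcal U$ and a labeling function. The learner sees $x_t\sim\mu_t$, predicts $\hat y_t$, and then sees the label $y_t$ of $x_t$. It knows $(\mathcal F,\mathcal U,T)$, may randomize, and does not see $\mu_t$. The oblivious and adaptive regrets are, respectively,

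$$\mathbb E\sum_t \mathbf 1[\hat y_t\ne y_t]-\inf_{f\in\mathcal F}\mathbb E\sum_t \mathbf 1[f(x_t)\ne y_t]
\quad\text{and}\quad
\mathbb E\Big[\sum_t \mathbf 1[\hat y_t\ne y_t]-\min_{f\in\mathcal F}\sum_t \mathbf 1[f(x_t)\ne y_t]\Big].$$

Their minimax values against the corresponding adversaries are $\mathcal R^{\rm ob}_T(\mathcal F,\mathcal U)$ and $\mathcal R^{\rm ad}_T(\mathcal F,\mathcal U)$. We write $\mathcal R^{\rm ob,\star}_T$ and $\mathcal R^{\rm ad,\star}_T$ when the labels must be consistent with a function of $\mathcal F$, fixed in advance in the oblivious case. All four values lie in $[0,T/2]$. A pair is *learnable* if its minimax regret is $o(T)$. Lower bounds may use randomized adversaries, since their randomness can be fixed by averaging.

We assume that the sets, suprema and near-optimal selections below are measurable, jointly with the instance where Fubini's theorem is used. This is automatic for a countable instance space $\mathcal X$. The notation $\lesssim$ hides universal constants, and regret upper bounds are stated for $T\ge3$.

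### 2.2 Complexity Notions and Known Results

Let $\bar{\mathcal U}$ be the set of mixtures of distributions in $\mathcal U$, and let $\mu_{\mathcal U}(B)=\sup_{\mu\in\mathcal U}\mu(B)$. The $\mu$-distance between two functions is $\mu(f\ne g)$. For $V\subseteq\mathcal F$, let $V_{x,y}=\{f\in V:f(x)=y\}$. We write $u\preceq v$ if the word $u$ is a prefix of $v$.

**Definition 1** ([BK25]). Let $0<\xi\le\eta/3$. An $(\eta,\xi)$-shattered tree of depth $m$ for $V$ consists of distributions $\mu_v\in\bar{\mathcal U}$ for $v\in\{0,1\}^{<m}$ and functions $f_w\in V$ for nonempty $w\in\{0,1\}^{\le m}$, such that

$$\mu_v(f_{v0}\ne f_{v1})\ge\eta,\qquad \mu_v(f_w\ne f_{vb})\le\xi\ \text{ whenever } vb\preceq w.$$

The largest depth is $\dim(\eta,\xi;V)$, with value $-1$ for $V=\emptyset$. We set $\dim(\eta;V)=\dim(\eta,\eta/3;V)$.

**Definition 2** ([BK25], restated for version spaces). Fix $\epsilon\in(0,1]$. Let $\mathcal L_0$ be the family of nonempty subclasses of $\mathcal F$. Define the critical regions and the subsequent families by

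$$B_j(V)=\{x: V_{x,0},V_{x,1}\in\mathcal L_j\},\qquad \mathcal L_{j+1}=\{V:\mu_{\mathcal U}(B_j(V))\ge\epsilon\}.$$

These families decrease. The *critical depth* is $k(\epsilon;V)=\sup\{j:V\in\mathcal L_j\}$, with value $-1$ if $V\notin\mathcal L_0$.

By definition, for $j\ge0$,

$$k(\epsilon;V)\le j\quad\Longrightarrow\quad \mu_{\mathcal U}(B_j(V))<\epsilon. \tag{1}$$

**Theorem 1** ([BK25, Proposition 1 and Theorem 6]).

(a) If $(\mathcal F,\mathcal U)$ is obliviously learnable, then at each scale the covering numbers of $\mathcal F$ for the $\mu$-distance are bounded uniformly over $\mu\in\bar{\mathcal U}$.

(b) For every $\epsilon\in(0,1]$, with $k=k(\epsilon;\mathcal F)$,

$$\min(k,\epsilon T)\lesssim\mathcal R_T^{\rm ad}\lesssim\epsilon T+\sqrt{(k+1)T\log T},\qquad \mathcal R_T^{\rm ad,\star}\lesssim\epsilon T+k.$$

We also use two facts about a class of VC dimension at most $d$, where $d\ge1$, under any distribution $\mu$. Here $C$ is a universal constant.

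- The class can be partitioned into at most $(C/\xi)^d$ cells of $\mu$-diameter at most $\xi$ [Hau95].
- For $n\ge Cd/\alpha^2$, every set of full measure contains $n$ points, repetitions allowed, on which the average of each function is within $\alpha$ of its mean [Tal94].

## 3 The Price of Adaptivity

We start with the pattern that governs the problem.

**Definition 3.** An $n$-ary **path tree** of depth $s\ge1$ in $\mathcal F$ consists of a point $z_u$ and a default label $b_u$ for each nonempty $u\in[n]^{\le s}$, and a function $f_\ell\in\mathcal F$ for each leaf $\ell\in[n]^s$, such that

$$f_\ell(z_u)\ne b_u\iff u\preceq\ell.$$

The **path dimension** $\tau(\mathcal F)$ is the supremum of the depths of binary path trees in $\mathcal F$, or $0$ if there are none.

Path trees can be truncated to any smaller depth. Reading $a$ bits at a time turns a binary tree of depth $as$ into a $2^a$-ary tree of depth $s$. A shattered set of $2^{s+1}$ points supports a binary tree of depth $s$, so

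$$\mathrm{VC}(\mathcal F)\le 2^{\tau(\mathcal F)+2}. \tag{2}$$

**Definition 4.** The **price of adaptivity** of $\mathcal F$ is

$$\Pi_T(\mathcal F)=\sup_{\mathcal G\subseteq\mathcal F}\ \sup_{\mathcal U}\ \frac{\mathcal R^{\rm ad}_T(\mathcal G,\mathcal U)}{1+\mathcal R^{\rm ob}_T(\mathcal G,\mathcal U)}.$$

The realizable price $\Pi^\star_T(\mathcal F)$ is defined in the same way from the realizable regrets.

**Theorem 2** (Dichotomy). Let $\mathcal F$ be any function class, and let $\tau=\tau(\mathcal F)$.

(a) If $\tau<\infty$, then $\Pi_T(\mathcal F)\lesssim4^\tau\log^{3/2}T$ and $\Pi_T^\star(\mathcal F)\lesssim4^\tau\log T$.

(b) If $\tau=\infty$, then $\Pi_T(\mathcal F)=\Pi^\star_T(\mathcal F)=T/2$ for every $T$.

In particular, no class has a price of order $T^c$ with $0<c<1$.

For part (b), the adversary walks down a wide path tree, sampling a random child of its current node at each round. Each function barely differs from the default under any one of these distributions, so an oblivious adversary gains almost nothing. An adaptive adversary can follow the child that was actually drawn.

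Part (a) rests on the following converse.

**Theorem 3.** Let $\tau=\tau(\mathcal F)<\infty$, $\epsilon\in(0,1]$, $\eta=4^{-(\tau+3)}\epsilon$ and $0<\xi\le\eta/3$. For every $\mathcal U$,

$$k(\epsilon;\mathcal F)\lesssim\tau+2^\tau\log(1/\xi)\cdot\dim(\eta,\xi;\mathcal F).$$

The idea is as follows. Under any distribution, a class is close to a single center once a few subclasses of lower dimension are removed. Suppose the adversary can play many rounds without being confined to a few such subclasses. Then we can choose, on every branch of its game, a function close to the centers of *all* the distributions in that game. These centers supply the default labels of a path tree.

Theorem 1(b) is too weak to convert this into a comparison of agnostic regrets, because of the term $\sqrt{kT}$. We show that, beyond the oblivious regret, critical depth is only paid for linearly.

**Proposition 4.** If $\mathrm{VC}(\mathcal F)\le d$ with $d\ge1$, then for every $\mathcal U$ and $\epsilon\in(0,1]$,

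$$\mathcal R_T^{\rm ad}\lesssim\sqrt d\,\log^{3/2}T\cdot(1+\mathcal R_T^{\rm ob})+\epsilon T+k(\epsilon;\mathcal F)\log T.$$

Finally, the factor $4^\tau$ in the bound on $\Pi_T$ cannot be replaced by $2^{o(\tau)}$, whatever power of $\log T$ is allowed.

**Proposition 5.** For every large enough $T$, there is a finite class with $2^{\tau(\mathcal F)}\le20T^2\log T$ and $\Pi_T(\mathcal F)\ge(T-2)/6$.

The results of this section are proved in Appendix B.

## 4 Separating Oblivious and Adaptive Learnability

To separate the two notions of learnability, trees of all depths must be used within one pair. They must then not interact in a way that an oblivious adversary could exploit.

**Definition 5.** A **forest** in $\mathcal F$ is a sequence $(\mathcal T_s)_{s\ge1}$ of binary path trees, with $\mathcal T_s$ of depth $s$, such that for each $s$ all functions of all the other trees agree with one another on the points of $\mathcal T_s$.

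**Theorem 6.** For any function class $\mathcal F$, the following are equivalent.

1. Some pair $(\mathcal G,\mathcal U)$ with $\mathcal G\subseteq\mathcal F$ is obliviously learnable but not adaptively learnable.
2. Some pair $(\mathcal G,\mathcal U)$ with $\mathcal G\subseteq\mathcal F$ has $\mathcal R^{\rm ob}_T\lesssim\sqrt T\log T$ and $\mathcal R_T^{\rm ad,\star}=T/2$ for all $T\ge3$.
3. $\mathcal F$ contains a forest.

The proof is in Appendix C.

Containing a forest is strictly stronger than $\tau=\infty$. Take disjoint binary trees $X_1,X_2,\dots$ of depths $1,2,\dots$. Extend the indicator of each root-to-leaf path of $X_i$ by $1$ on earlier blocks and by $0$ on later ones. This class has $\tau=\infty$. Suppose it had a forest, and fix a function $f$ of $\mathcal T_1$. Since blocks are finite, a second tree has a point $z$ in a later block than that of $f$. A third tree has a function $g$ from a still later block. Then $f(z)=0$ and $g(z)=1$, a contradiction.

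## 5 Instantiations

**Littlestone dimension and star number.** Querying the first child of each node of a binary path tree gives a Littlestone tree, so $\tau$ is at most the Littlestone dimension. The bottom level with one leaf removed is a star set in the sense of [HY15], so $2^\tau$ is at most the star number plus one. Theorem 2(a) applies if either parameter is finite.

**Classes on a line.** Suppose $\mathcal X$ is totally ordered and each function changes value at most $m$ times. This covers thresholds, unions of boundedly many intervals, and univariate polynomial thresholds of bounded degree. Then

$$\tau<(m+1)\lceil\log_2(6m+6)\rceil.$$

Otherwise there is a path tree of depth $s=m+1$ and arity at least $6s$, whose points are distinct by Lemma 11 below. Greedily choose two paths whose $2s$ points are distinct and pairwise non-adjacent among the points of the tree. This is possible because each chosen point excludes at most three points. The exclusive-or of the two leaf functions changes value at least $4s-2>2m$ times, which is impossible.

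For these classes the two regrets therefore agree up to logarithmic factors under every $\mathcal U$. For thresholds, this is a quantitative counterpart of [BK25, Proposition 12].

**Halfplanes.** Let $f_a(p,q)=\mathbf 1[a^2-pa+q\le0]$ for $a\in\mathbb R$. It labels the point $(\alpha+\beta,\alpha\beta)$ by $1$ exactly when $a\in[\alpha,\beta]$. Assign intervals to nodes so that siblings get disjoint subintervals of their parent's interval and different trees get disjoint intervals. Picking $a$ in each leaf interval gives a forest. So the equivalence for linear classifiers in [BK25, Proposition 17] already fails for a one-parameter family of halfplanes.

## 6 Conclusion

Adaptivity gives a constrained adversary more than a polylogarithmic advantage only through path trees. When these have unbounded depth, the advantage on a suitable subclass is as large as possible. Our upper bounds concern minimax values and do not give efficient learners. Two questions remain.

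**Open question 1:** *Which classes containing a forest have a learnability gap themselves, without passing to a subclass?*

**Open question 2:** *What are the optimal base of the exponential and the optimal power of $\log T$ in Theorem 2(a)?*

## A Preliminary Lemmas

### A.1 Lower Bounds for Oblivious Adversaries

The following constructions adapt those of [BK25, Appendix A.2]. The agnostic bound stated there omits the factor $\eta$ under the square root. That factor is needed: two functions at distance $\eta$ under a single distribution have regret $O(\sqrt{\eta T})$. We therefore give a full proof.

**Lemma 7.** Let $\eta\in(0,1]$.

(a) $\mathcal R_T^{\rm ob}\ge\frac1{240}\min\big(\eta T,\sqrt{\eta T\dim(\eta;\mathcal F)}\big)$.

(b) If $\eta\ge1/T$, then $\mathcal R_T^{\rm ob,\star}\ge\frac1{20}\min\big(\eta T,\dim(\eta,\frac1{20T};\mathcal F)\big)$.

**Proof.** In both parts, take a shattered tree of depth $m$ and a uniformly random leaf $\ell$. We may assume $m\ge1$. The adversary devotes a block of $n$ rounds to each node $v$ on the path to $\ell$, and samples from $\mu_v$ during that block. Mixture components are drawn in advance, so the adversary is oblivious. Let $b$ be the bit of $\ell$ that follows $v$. Let $\Delta=\{f_{v0}\ne f_{v1}\}$ and $p=\mu_v(\Delta)\ge\eta$. Given $v$ and the earlier blocks, $b$ is uniform.

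(a) Take $m=\min(\dim(\eta;\mathcal F),T)$, $n=\lfloor T/m\rfloor$ and $\gamma=\frac1{20}\min(1,(np)^{-1/2})$. On $\Delta$, the label is $f_{vb}(x_t)$ with probability $\frac12+\gamma$. Outside $\Delta$, and after the last block, labels are fair coins.

The function $f_\ell$ has expected loss at most $\frac12-\gamma(p-2\eta/3)\le\frac12-\gamma p/3$ per round of the block. The laws of the block under $b=0$ and $b=1$ have KL divergence at most $16np\gamma^2$. By Pinsker's inequality, their total variation distance is less than $1/6$. A prediction on $\Delta$ is a guess of $b$, so the learner's expected loss per round is at least $\frac12-\gamma p/6$.

Each block thus contributes regret at least $n\gamma p/6\ge\frac1{120}\min(n\eta,\sqrt{n\eta})$. Summing and using $mn\ge T/2$ gives $\frac1{240}\min(\eta T,\sqrt{\eta Tm})$. If $m=T$, this minimum is $\eta T$. The claim follows.

(b) Take $m=\min(\dim(\eta,\frac1{20T};\mathcal F),\lfloor\eta T\rfloor)$ and $n=\lfloor1/\eta\rfloor$. First suppose that each block is labeled by its function $f_{vb}$. A block meets $\Delta$ with probability at least $1-e^{-1/2}$, and at the first such round the learner errs with probability $1/2$.

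Now label everything by $f_\ell$, which is realizable. With probability at least $19/20$, this changes no label in any block. So each block contains a mistake with probability at least $\frac12(1-e^{-1/2})-\frac1{20}>\frac1{10}$. Since $\lfloor\eta T\rfloor\ge\eta T/2$, the claim follows. ∎

Set $\Gamma=240(1+\mathcal R^{\rm ob}_T)$. Part (a) gives

$$\dim(\eta;\mathcal F)\le\frac{\Gamma^2}{\eta T}\qquad\text{whenever }\Gamma/T\le\eta\le1. \tag{3}$$

### A.2 Centers and Sequential Covers

Fix $\eta$ and $\xi$, and abbreviate $\dim V=\dim(\eta,\xi;V)$. Suppose that for every $\mu\in\bar{\mathcal U}$ we have fixed a partition of $\mathcal F$ into at most $N$ cells of $\mu$-diameter at most $\xi$. We call these the $\mu$-cells.

**Lemma 8.** Let $0\le\dim V<\infty$ and $\mu\in\bar{\mathcal U}$. There is a *center* $h_{V,\mu}\in V$ such that every $f\in V$ with $\mu(f\ne h_{V,\mu})\ge\eta$ lies in a $\mu$-cell $C$ with $\dim(V\cap C)<\dim V$.

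**Proof.** Call $C$ full if $\dim(V\cap C)=\dim V$. If no cell is full, any center works. Otherwise choose $h\in V\cap C_0$ with $C_0$ full. Suppose that $f\in V\cap C$ with $C$ full and $\mu(f\ne h)\ge\eta$. Place $\mu$ at a root, with functions $h$ and $f$, and attach deepest shattered trees for $V\cap C_0$ and $V\cap C$. The result is a shattered tree of depth $\dim V+1$, a contradiction. ∎

A *rule* maps each sequence $(\mu_1,\dots,\mu_t)$ in $\bar{\mathcal U}$ to a function $g_t\in\mathcal F$.

**Lemma 9.** Let $r=\dim\mathcal F<\infty$. There is a set of at most $(TN+1)^r$ rules such that, for all $f\in\mathcal F$ and $\mu_1,\dots,\mu_T\in\bar{\mathcal U}$, one of them satisfies $\mu_t(f\ne g_t)<\eta$ for every $t$.

**Proof.** Each rule is specified by at most $r$ pairs (time, cell index). It maintains a class $V$, initially $\mathcal F$. At a listed time $t$, it intersects $V$ with the listed $\mu_t$-cell, unless this would empty $V$, and outputs a member of $V$. At other times it outputs $h_{V,\mu_t}$.

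Given $f$, list a time whenever $\mu_t(f\ne h_{V,\mu_t})\ge\eta$, together with the cell containing $f$. Then $f$ stays in $V$, and all outputs are at distance less than $\eta$ from $f$. By Lemma 8, each update lowers $\dim V$, so at most $r$ times are listed. ∎

### A.3 The Adaptive Value

Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. A *strategy* chooses $\mu_t\in\mathcal U$ as a function of $(x_s,\sigma_s)_{s<t}$. Then $x_t\sim\mu_t$ is drawn independently of $\sigma_t$. The next identity is the classical backward induction [CFH+97], in the constrained setting of [RST11].

**Lemma 10.** $\displaystyle\mathcal R^{\rm ad}_T(\mathcal F,\mathcal U)=\sup_{\text{strategies}}\mathbb E\max_{f\in\mathcal F}\sum_t\sigma_tf(x_t)$.

**Proof.** On labeled histories $H$, define $\Phi_T=-\min_f\sum_t\mathbf 1[f(x_t)\ne y_t]$ and

$$\Phi_{t-1}(H)=\sup_{\mu\in\mathcal U}\mathbb E_{x\sim\mu}\,\tfrac12\big(1+\Phi_t(H,x,0)+\Phi_t(H,x,1)\big).$$

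By induction, changing one label changes $\Phi_t$ by at most $1$. So the learner can predict $1$ with probability $\frac12(1+\Phi_t(H,x,1)-\Phi_t(H,x,0))$. For either label, its expected loss plus $\Phi_t$ then equals the integrand above. Hence $\mathcal R_T^{\rm ad}\le\Phi_0$.

Unrolling the recursion shows that $\Phi_0$ is the supremum over strategies of $T/2+\mathbb E\Phi_T$, with labels $y_t=(1+\sigma_t)/2$. Every learner has expected loss $T/2$ on these labels, so $\mathcal R_T^{\rm ad}=\Phi_0$. Finally, $\frac12-\mathbf 1[f(x_t)\ne y_t]=\sigma_t(f(x_t)-\frac12)$ and $\mathbb E\sigma_t=0$. ∎

## B Proofs for the Price of Adaptivity

### B.1 Proof of Theorem 3

Assume $\dim\mathcal F=\dim(\eta,\xi;\mathcal F)<\infty$. Set

$$D=\tau+1,\qquad \alpha=4^{-(D+1)},\qquad d=2^{\tau+2},$$

so that $\eta=\alpha\epsilon/4$. By (2), Lemma 8 applies with $N\le(C/\xi)^d$. Let $n\ge2$, with $n\lesssim d/\alpha^2$, be large enough for approximations of accuracy $\alpha/2$. Put $Q=n^DN$. Then $\log Q\lesssim2^\tau\log(1/\xi)$.

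For $r\ge0$, call $V\subseteq\mathcal F$ **$r$-large** if it cannot be covered by $Q$ subclasses of dimension less than $r$. Define $k_r(V)$ as in Definition 2, but with tolerance $\epsilon/4$ and with $\mathcal L_0$ the family of $r$-large classes. That family is closed under supersets, so the resulting families still decrease, and the analogue of (1) holds.

**Step 1: if $\dim V\le r$, then $k_r(V)\le\tau$.**

Suppose that $k_r(V)\ge D$. Then $V$ is $r$-large, so $\dim V=r$. Starting from $V$ at the root, we build classes $V_v\subseteq V$ for $v\in[n]^{\le D}$ with $k_r(V_v)\ge D-|v|$.

Given $V_v$ with $|v|<D$, let $B_v$ be the set of points at which both restrictions of $V_v$ have $k_r\ge D-|v|-1$. Choose $\mu_v\in\mathcal U$ with $\mu_v(B_v)\ge\epsilon/5$. Let $h_v=h_{V,\mu_v}$ be the center of the *original* class $V$. The sets $\{f\ne h_v\}$ form a class of VC dimension at most $d$. So we can choose $x_{v1},\dots,x_{vn}\in B_v$ that approximate $\mu_v(\cdot\mid B_v)$ on these sets within $\alpha/2$. Set

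$$b_{vi}=h_v(x_{vi}),\qquad V_{vi}=\{f\in V_v:f(x_{vi})\ne b_{vi}\}.$$

There are fewer than $n^D$ inner nodes. By Lemma 8, the functions $f\in V$ with $\mu_v(f\ne h_v)\ge\eta$ for some inner node $v$ are covered by $Q$ classes of dimension less than $r$. Each leaf class $V_\ell$ is $r$-large. It therefore contains a function $f_\ell$ with $\mu_v(f_\ell\ne h_v)<\eta$ for *every* inner node $v$. Consequently,

$$\frac1n\,\big|\{i:f_\ell(x_{vi})\ne b_{vi}\}\big|\le\frac{5\eta}\epsilon+\frac\alpha2\le2\alpha\qquad\text{for all }\ell\text{ and }v. \tag{4}$$

We now select a random binary subtree. For each nonempty $u\in\{0,1\}^{\le D}$, draw an independent uniform $I_u\in[n]$. Let $\phi$ map the root to the root, and let $\phi(u)=\phi(u^-)I_u$, where $u^-$ is the parent of $u$. Fix $l\in\{0,1\}^D$.

- If $u\preceq l$, then $f_{\phi(l)}(x_{\phi(u)})\ne b_{\phi(u)}$ by construction.
- If $u\not\preceq l$, then $I_u$ is independent of $(\phi(l),\phi(u^-))$. By (4), the event $f_{\phi(l)}(x_{\phi(u)})\ne b_{\phi(u)}$ has probability at most $2\alpha$.

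There are fewer than $2^{2D+1}=1/(2\alpha)$ pairs $(u,l)$. So for some outcome no event of the second kind occurs. This gives a binary path tree of depth $\tau+1$, a contradiction.

**Step 2: a potential argument.**

A *piece* is a triple $(V,r,j)$ with $V\ne\emptyset$, $r\ge0$, $0\le j\le\tau$ and $k_r(V)\le j$. Its weight is $\kappa^r2^j$, where $\kappa=2^{\tau+1}Q$. Its *bad region* is the set of $x$ for which both $k_r(V_{x,0})$ and $k_r(V_{x,1})$ are at least $j$. By (1), this region has $\mu_{\mathcal U}$-mass less than $\epsilon/4$.

If $x$ is outside the bad region, some label $y$ has $k_r(V_{x,y})\le j-1$. Then $V_{x,y}$ can be covered by pieces whose total weight is at most half that of $(V,r,j)$. This is trivial if $V_{x,y}$ is empty. Otherwise there are two cases.

- If $j\ge1$, use the piece $(V_{x,y},r,j-1)$.
- If $j=0$, then $V_{x,y}$ is not $r$-large. So $r\ge1$, and $V_{x,y}$ is covered by at most $Q$ nonempty classes $V'$ of dimension at most $r-1$. By Step 1, each $(V',r-1,\tau)$ is a piece. Their total weight is at most $Q\kappa^{r-1}2^\tau=\kappa^r/2$.

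Now suppose that $k(\epsilon;W)\ge i+1$ and that $W$ is covered by finitely many pieces of total weight $w$. Choose $\mu\in\mathcal U$ with $\mu(B_i(W))\ge\epsilon/2$. Under $\mu(\cdot\mid B_i(W))$, each bad region has probability at most $1/2$. So some $x\in B_i(W)$ avoids the bad regions of pieces of total weight at least $w/2$. Among these, pieces of total weight at least $w/4$ admit the same label $y$ above.

Replace those pieces by their lighter covers and keep the others. We obtain a cover of $W_{x,y}$ of weight at most $7w/8$, and $k(\epsilon;W_{x,y})\ge i$.

By Step 1, we can start from the single piece $(\mathcal F,\dim\mathcal F,\tau)$. For any integer $K\le k(\epsilon;\mathcal F)$, the class reached after $K$ steps is nonempty, so its cover has weight at least $1$. Hence

$$1\le(7/8)^K\kappa^{\dim\mathcal F}2^\tau.$$

Taking logarithms proves the theorem. ∎

### B.2 Proof of Proposition 4

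Assume $K=k(\epsilon;\mathcal F)<\infty$. Let $\Lambda=\Gamma\sqrt{d\log T}$, with $\Gamma$ as in (3). If $2\Lambda>T$ there is nothing to prove. Otherwise let $\eta_j=2^{-j}$, and choose $J\ge1$ with $\Lambda\le\eta_JT<2\Lambda$. Note that $J\lesssim\log T$.

For $1\le j\le J$, let $\mathcal E_j$ be the set of rules from Lemma 9 with parameters $(\eta_j,\eta_j/3)$. By (3),

$$\log|\mathcal E_j|\lesssim\frac{\Gamma^2}{\eta_jT}\,d\log T=\frac{\Lambda^2}{\eta_jT}\le\Lambda. \tag{5}$$

Let $\mathcal E_0$ consist of one constant rule $g^0$.

Fix a strategy, and let $F$ be a maximizer in Lemma 10. For each $j$, choose $g^j\in\mathcal E_j$ with $\mu_t(F\ne g^j_t)\le\eta_j$ for all $t$. These choices depend on the whole sequence $(x_t,\sigma_t)_{t\le T}$. Since the term involving $g^0$ has mean zero,

$$\mathbb E\sum_t\sigma_tF(x_t)\le\sum_{j=1}^J\mathbb E\sum_t\sigma_t(g^j_t-g_t^{j-1})(x_t)+\mathbb E\sum_t\mathbf 1[F(x_t)\ne g_t^J(x_t)]. \tag{6}$$

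**The links of the chain.** For a fixed pair $(g,g')\in\mathcal E_j\times\mathcal E_{j-1}$, set

$$u_t=(g_t-g'_t)\,\mathbf 1[\mu_t(g_t\ne g_t')\le3\eta_j].$$

This function is determined before round $t$. For $0<\lambda\le1$,

$$\mathbb E\big[e^{\lambda\sigma_tu_t(x_t)}\mid\text{past}\big]\le1+3\eta_j(\cosh\lambda-1)\le e^{3\eta_j\lambda^2}.$$

Taking $\lambda=\Lambda/(\eta_jT)$ and using (5),

$$\mathbb E\max_{g,g'}\sum_t\sigma_tu_t(x_t)\le\frac{\log(|\mathcal E_j||\mathcal E_{j-1}|)}\lambda+3\eta_jT\lambda\lesssim\Lambda.$$

For the pair $(g^j,g^{j-1})$, the indicator in $u_t$ always equals $1$. So the first sum in (6) is $O(\Lambda\log T)$.

**The remainder.** For nonempty $V$, let $B(V)=B_{k(\epsilon;V)}(V)$, and let $p_V(x)$ be a label $y$ maximizing $k(\epsilon;V_{x,y})$. By (1), $\mu_{\mathcal U}(B(V))<\epsilon$. For $x\notin B(V)$, restricting $V$ to the label $1-p_V(x)$ at $x$ strictly lowers its critical depth.

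Draw ghost points $x'_t\sim\mu_t$, independently given the real sequence. A *schedule* $S$ is a set of at most $K$ times, each marked "real" or "ghost". There are at most $(2T+1)^K$ schedules. A schedule defines classes $V_t$, starting from $V_1=\mathcal F$. At a time $t\in S$ with marked point $x\in\{x_t,x'_t\}$, we let $V_{t+1}$ be the restriction of $V_t$ to the label $1-p_{V_t}(x)$ at $x$, if that restriction is nonempty. In all other cases $V_{t+1}=V_t$.

For a fixed schedule and a fixed $g\in\mathcal E_J$, the set

$$A_t=B(V_t)\cup\{p_{V_t}\ne g_t\}$$

is determined by the real and ghost past. Given that past, $x_t$ and $x'_t$ are independent with law $\mu_t$. Since $e^{1/2}-1\le1-e^{-3/2}$, the variable $\exp\big(\frac12\mathbf 1[x_t\in A_t]-\frac32\mathbf 1[x_t'\in A_t]\big)$ has conditional mean at most $1$. Therefore

$$\mathbb E\max_{g,S}\sum_t\big(\mathbf 1[x_t\in A_t]-3\cdot\mathbf 1[x'_t\in A_t]\big)\le2\log\big(|\mathcal E_J|(2T+1)^K\big)\lesssim\Lambda+K\log T. \tag{7}$$

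Apply this to $g=g^J$ and the following schedule. Include $t$ whenever one of $x_t,x'_t$ lies outside $B(V_t)$ and $p_{V_t}$ disagrees with $F$ there, and mark such a point. Then $F\in V_t$ throughout and every update lowers the critical depth, so $|S|\le K$. For $t\notin S$:

- if $F(x_t)\ne g_t^J(x_t)$, then $x_t\in A_t$;
- if $x'_t\in A_t$, then $x'_t\in B(V_t)\cup\{F\ne g_t^J\}$.

Condition on the whole real sequence and on $x'_1,\dots,x'_{t-1}$. Then the last set is fixed and $x_t'$ has law $\mu_t$, so $x'_t$ falls in that set with probability at most $\epsilon+\eta_J$. By (7), the last term in (6) is at most

$$4K+3(\epsilon+\eta_J)T+O(\Lambda+K\log T).$$

Since $\eta_JT<2\Lambda$, Lemma 10 completes the proof. ∎

### B.3 Proof of Theorem 2

For an inner node $v$ of an $n$-ary path tree, let $\nu_v$ be the uniform distribution on $z_{v1},\dots,z_{vn}$. We call these the *sibling distributions*.

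**Lemma 11.** Consider an $n$-ary path tree of depth $s$ with $n\ge3$. Its points are distinct, and each leaf function differs from the default labels on a set of $\nu_v$-mass at most $1/n$, for every $v$. If $\mathcal G$ contains the leaf functions and $\mathcal U$ contains the sibling distributions, then $\mathcal R_T^{\rm ad,\star}(\mathcal G,\mathcal U)=T/2$ for $T\le s$.

**Proof.** If $z_u=z_{u'}$, the sets of leaves below $u$ and $u'$ are equal or complementary. Each contains at most a third of the leaves, so they are equal and $u=u'$. A path contains at most one child of $v$, which gives the bound on the mass.

The adversary starts at the root. At node $v$, it samples $z_{vi}\sim\nu_v$ and labels it by a fair coin. It moves to $vi$ if the label differs from $b_{vi}$, and to another child of $v$ otherwise. Any leaf below the final node is consistent with all the labels, and the learner makes $T/2$ mistakes in expectation. ∎

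**Part (b).** If $\tau=\infty$, there are path trees of depth $T$ with arbitrarily large arity $n$. Take $\mathcal G$ to be the leaf functions and $\mathcal U$ the sibling distributions. Both adaptive regrets equal $T/2$. Predicting the default labels shows that both oblivious regrets are at most $T/n$. Let $n\to\infty$.

**Part (a).** Passing to a subclass cannot increase $\tau$, so it suffices to treat $\mathcal G=\mathcal F$. In both settings we choose $\eta$ and set $\epsilon=4^{\tau+3}\eta$. If $\epsilon>1$, the trivial regret bound $T$ already gives the claim, so assume $\epsilon\le1$.

In the agnostic setting, take $\eta=\Gamma\log T/T$ and $\xi=\eta/3\ge1/T$. By (3), $\dim(\eta;\mathcal F)\le\Gamma/\log T$. Theorem 3 gives $k(\epsilon;\mathcal F)\lesssim2^\tau\Gamma$. Proposition 4 with $d=2^{\tau+2}$ then yields $\mathcal R^{\rm ad}_T\lesssim4^\tau\Gamma\log^{3/2}T$.

In the realizable setting, let $R=1+\mathcal R_T^{\rm ob,\star}$, and take $\eta=20R/T$ and $\xi=1/(20T)$. By Lemma 7(b), $\dim(\eta,\xi;\mathcal F)\le20R$. Theorem 3 gives $k(\epsilon;\mathcal F)\lesssim2^\tau R\log T$. Theorem 1(b) then yields $\mathcal R_T^{\rm ad,\star}\lesssim4^\tau R\log T$. ∎

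### B.4 Proof of Proposition 5

Let $n=T^4$, and let $\mathcal X$ be the set of nonempty words in $[n]^{\le T}$. For each leaf $\ell$, let $f_\ell$ equal $1$ on the prefixes of $\ell$. Let all its other values be independent Bernoulli variables of mean $1/T$. Let $\mathcal U$ consist of the uniform distributions on the children of each inner node.

There are at most $n^{2T}$ pairs formed by a leaf and an inner node. By a Chernoff bound and a union bound, with probability $1-o(1)$ every $f_\ell$ has mean at most $2/T$ under every distribution in $\mathcal U$. On this event, always predicting $0$ gives $\mathcal R^{\rm ob}_T\le2$.

For the adaptive regret, walk down from the root, sampling $x_t$ among the children of the current node. Move to $x_t$ if $\sigma_t=1$, and to an independent uniform child otherwise. Let $\ell$ be the final leaf. Given the current node and $\sigma_t=-1$, the point $x_t$ is independent of $\ell$. So $\mathbb E\,\sigma_tf_\ell(x_t)\ge\frac12-\frac1T$. Lemma 10 gives $\mathcal R_T^{\rm ad}\ge T/2-1$, and hence $\Pi_T\ge(T-2)/6$.

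Finally, let $m$ be the least power of two that is at least $10T^2\log T$. The bottom level of a binary path tree with $m$ leaves prescribes the values of $m$ distinct functions on $m$ distinct points. There are at most $(4n^{2T})^m$ choices of functions, points and default labels. For each choice, at least $m(m-T)$ of the prescribed values are random, and each is correct with probability at most $1-1/T$. So such a tree exists with probability at most

$$\big(4n^{2T}e^{-(m-T)/T}\big)^m=o(1).$$

When no such tree exists, $2^\tau<m\le20T^2\log T$. ∎

## C Proof of the Forest Characterization

In Theorem 6, statement 2 clearly implies statement 1. We prove $3\Rightarrow2$ and $1\Rightarrow3$.

### C.1 From a Forest to a Separation

For $s\ge2$, read $\mathcal T_{s^2}$ as a $2^s$-ary tree of depth $s$. We call it tree $s$ and write $X_s$ for its set of points. Let $\mathcal G$ consist of the leaf functions of these trees, and $\mathcal U$ of their sibling distributions. Lemma 11 gives $\mathcal R_T^{\rm ad,\star}=T/2$ for all $T$.

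The functions of tree $s$ take both values at each point of $X_s$, and agree with one another on every other $X_{s'}$. Hence these sets are disjoint. On $X_s$, let $h$ be the common value of the functions of the other trees. Let $g_s$ equal the default labels on $X_s$, and $h$ elsewhere. Each function of tree $s$ is within distance $2^{-s}$ of $g_s$ under every distribution in $\mathcal U$.

For each $t_0\in[T]$, consider the expert that follows $h$ before time $t_0$ and follows $g_s$ from then on, where $x_{t_0}\in X_s$. Add $h$ as one more expert. On any sequence, each $g_s$ is reproduced by one of these experts: take $t_0$ to be the first visit to $X_s$, if there is one.

Add also the functions of all trees with $2^s\le T$. There are $e^{O(\log^2T)}$ experts in total, so exponential weights has regret $O(\sqrt T\log T)$ against them [LW94]. Replacing a function of a deeper tree by its $g_s$ costs at most $1$ in expectation. Hence $\mathcal R_T^{\rm ob}\lesssim\sqrt T\log T$. ∎

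### C.2 From a Separation to a Forest

Let $(\mathcal G,\mathcal U)$ be obliviously but not adaptively learnable. For nonempty $W\subseteq\mathcal G$ and measurable $A\subseteq\mathcal X$, write $W_A=\{f\mathbf 1_A:f\in W\}$.

**Lemma 12.** We have $\dim(\eta;\mathcal G)<\infty$ for all $\eta\in(0,1]$. Moreover, for all $s\ge1$ and $\beta>0$ there is $T_0(s,\beta)$ such that, for every $T\ge T_0(s,\beta)$ and all $W$ and $A$,

$$\mathcal R_T^{\rm ad}(W_A,\mathcal U)>\beta T\quad\Longrightarrow\quad\tau(W_A)\ge s.$$

**Proof.** A learner for $\mathcal G$ gives a learner for $W_A$. Follow it on $A$. Outside $A$, predict $0$ and feed it a fair coin as the label. This shows that $\mathcal R^{\rm ob}_T(W_A,\mathcal U)\le\mathcal R^{\rm ob}_T(\mathcal G,\mathcal U)$.

For each $\eta$, fix a horizon $T_\eta$ with $240(1+\mathcal R_{T_\eta}^{\rm ob}(\mathcal G,\mathcal U))\le\eta T_\eta$. By (3), $\dim(\eta;W_A)\le\eta T_\eta$ for all $W$ and $A$. This includes the first claim.

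If $\tau(W_A)<s$, Theorem 3 now bounds $k(\epsilon;W_A)$ independently of $W$ and $A$. Apply Theorem 1(b) with $\epsilon$ a small multiple of $\min(\beta,1)$. It gives $\mathcal R_T^{\rm ad}(W_A,\mathcal U)\le\beta T$ for all large $T$. ∎

By Lemma 10, there is $\theta\in(0,1/4]$ such that, for infinitely many $T$, some strategy has expected value at least $4\theta T$. Fix these strategies, and let $F$ denote a maximizer. The event

$$\Omega_T=\Big\{\sum_t\sigma_tF(x_t)\ge3\theta T\Big\}$$

has probability at least $\theta$. Call $V\subseteq\mathcal G$ *hard* if $\limsup_T\mathbb P(\Omega_T,F\in V)>0$ along these horizons. Then $\mathcal G$ is hard, and every finite partition of a hard class has a hard part.

**Step 1: a limiting function.**

We construct hard classes $\mathcal G=V_1\supseteq V_2\supseteq\cdots$. Given $V_j$, choose $p_j>0$ and then a horizon $T_j$ such that the event $E_j=\Omega_{T_j}\cap\{F\in V_j\}$ satisfies

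$$\mathbb P(E_j)\ge p_j,\qquad \sqrt{T_j}\le p_j\theta T_j/4,\qquad T_j\ge T_0(j,p_j\theta/2). \tag{8}$$

Define the mixture

$$\bar\mu_j=\mathbb E\Big[\frac1{T_j}\sum_t\mu_t\ \Big|\ E_j\Big]\in\bar{\mathcal U}.$$

By Theorem 1(a), there is a hard $V_{j+1}\subseteq V_j$ of diameter at most $2^{-j}$ under each of $\bar\mu_1,\dots,\bar\mu_j$.

Pick $h_j\in V_{j+1}$ and let $h=\limsup_jh_j$. By Borel–Cantelli, $h_j\to h$ almost everywhere under each $\bar\mu_i$. Hence

$$\bar\mu_i(f\ne h)\le2^{-j}\qquad\text{for all }i\le j\text{ and }f\in V_{j+1}. \tag{9}$$

By (9) and Fubini's theorem, the set

$$G=\Big\{x:\sum_j\mathbb P\big(F(x)\ne h(x)\mid E_j\big)<\infty\Big\}$$

has full measure under every $\bar\mu_i$.

**Step 2: closeness to $h$ under later mixtures.**

Inequality (9) only controls a function under *earlier* mixtures. Fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$, and let $\delta(f)=\lim_{j\to\omega}\bar\mu_j(f\ne h)$. We claim that

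$$\sup_{f\in V_i}\delta(f)\longrightarrow0\qquad\text{as }i\to\infty. \tag{10}$$

Otherwise there is $\gamma>0$ such that every $V_i$ contains a function with $\delta(f)>3\gamma$. Starting from $j_0=0$, choose alternately for $a=1,2,\dots$:

- a function $f_a\in V_{j_{a-1}+1}$ with $\delta(f_a)>3\gamma$;
- an index $j_a>j_{a-1}$ with $2^{-j_a}\le\gamma$ and $\bar\mu_{j_a}(f_c\ne h)>3\gamma$ for all $c\le a$.

Together with (9), this gives

$$\bar\mu_{j_b}(f_a\ne f_{a'})>2\gamma\qquad\text{whenever }a\le b<a'.$$

Binary search for $a\in[2^m]$ asks $m$ questions of the form "is $a\le b$?". Associate with $a$ the corresponding sequence of distributions $\bar\mu_{j_b}$. By Theorem 1(a) and Lemma 12, Lemma 9 applies to $\mathcal G$ with parameters $(\gamma,\gamma/3)$ and horizon $m$. So one of its rules stays within distance $\gamma$ of $f_a$ along this sequence.

For $a<a'$, the two searches ask the same questions up to and including one with $a\le b<a'$. No rule can therefore serve both. This gives $2^m\le(mN+1)^{\dim(\gamma;\mathcal G)}$, with $N$ independent of $m$. That is false for large $m$, which proves (10).

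**Step 3: adding one tree at a time.**

Suppose we have built $\mathcal T_1,\dots,\mathcal T_{s-1}$ with three properties:

- all their points lie in $G$;
- each function of $\mathcal T_i$ has $\delta(f)\le4^{-i}\theta/2$;
- the functions of each tree agree with $h$ on the points of the other trees.

Let $X$ be the finite set of their points. Let $A$ be the set of points of $G$ at which all their functions agree with $h$. Since $\mathcal T_i$ has $2^i$ functions, $\lim_{j\to\omega}\bar\mu_j(A^c)<\theta/2$. Using also (10) and $X\subseteq G$, we can choose $j\ge s$ with

$$\bar\mu_j(A^c)\le\frac\theta2,\qquad\sup_{f\in V_j}\delta(f)\le\frac{4^{-s}\theta}2,\qquad\mathbb P\big(F|_X\ne h|_X\mid E_j\big)\le\frac\theta2.$$

Let $W=\{f\in V_j:f|_X=h|_X\}$, which is nonempty by the last inequality. Consider the strategy with horizon $T=T_j$.

The martingale $\sum_t(\mathbf 1[x_t\notin A]-\mu_t(A^c))$ has expected absolute value at most $\sqrt T$. By (8),

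$$\mathbb E\Big[\sum_t\mathbf 1[x_t\notin A]\ \Big|\ E_j\Big]\le T\bar\mu_j(A^c)+\frac{\sqrt T}{p_j}\le\frac34\theta T.$$

The sum $Z=\sum_t\sigma_tF(x_t)\mathbf 1_A(x_t)$ has $|Z|\le T$, and therefore

$$\mathbb E\big[Z\,\mathbf 1[F\in W]\mid E_j\big]\ge3\theta T-\frac34\theta T-\frac12\theta T\ge\theta T.$$

Use $F$ as the comparator on $E_j\cap\{F\in W\}$, and a fixed member of $W$ elsewhere. The signed sum of a fixed function has expected absolute value at most $\sqrt T$. So Lemma 10 gives

$$\mathcal R_T^{\rm ad}(W_A,\mathcal U)\ge p_j\theta T-\sqrt T>p_j\theta T/2.$$

By (8) and Lemma 12, $\tau(W_A)\ge j\ge s$. The functions of a path tree take both values at each of its points. So a tree of depth $s$ in $W_A$ has all its points in $A$, and is also a path tree in $W$. Take it as $\mathcal T_s$.

The choices of $A$, $W$ and $j$ preserve the three properties. Continuing for all $s$ produces a forest in $\mathcal G\subseteq\mathcal F$. ∎
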